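\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Differentially Private Learning\\ with Per-Sample Adaptive Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private training limits the size of each per-sample gradient before adding noise, and this biases the update. For the adaptive clipping algorithm DP-PSAC, Xia et al.\ bounded the expected minimum gradient norm by a vanishing term plus a non-vanishing term of order $r^{-1/2}$, where $r$ is the regularizer. Their proof uses six lemmas and a detailed study of a non-monotonic weight function. In this paper, we prove the same theorem from a single one-step inequality, summed until the gradient first falls to the level of the sampling noise. The assumptions, learning rate and convergence rate are unchanged. In addition, the lower bound on the number of iterations disappears, and the non-vanishing term is replaced by a smaller one that does not depend on $r$.
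\end{abstract}

\section{Introduction}

Models trained on personal data can reveal that data, and differential privacy (DP) \citep{dwork} limits how much they reveal. The usual training method, DP-SGD \citep{abadi}, clips each per-sample gradient and adds Gaussian noise to the sum. Since the clipping threshold is hard to tune, Auto-S/NSGD \citep{bu,yang} multiplies a gradient $g$ by $1/(\|g\|+r)$ instead. DP-PSAC \citep{xia} uses the non-monotonic weight
\begin{equation}\label{eq:w}
w(g)=1\Big/\Big(\|g\|+\frac{r}{\|g\|+r}\Big).
\end{equation}
The main theorem of \citet{xia} is a convergence guarantee for this algorithm on non-convex objectives. Its proof is long for two reasons:
\begin{itemize}
\item It estimates the expected descent at every iterate. This includes iterates with a small gradient, where the weighted update may point uphill.
\item It splits the second-order error into four terms and absorbs them one by one. This calls for upper bounds on $w(g)\|\nabla f\|$, an auxiliary parameter, and three constraints on the learning rate.
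\end{itemize}

Neither step is needed. The theorem concerns the \emph{smallest} gradient norm along the run, so the analysis can stop as soon as one gradient is small. Until then, no sample gradient points uphill, and two crude bounds on $w$ are enough. Our contributions are the following:
\begin{itemize}
\item We give a self-contained proof of the theorem in about one page. It uses no lemma from earlier work.
\item We show that the theorem holds for every number of iterations, with non-vanishing term $\tau_0/(1-\tau_1)$, where $\tau_0,\tau_1$ are the sampling-noise constants. This is at most $3/8$ of the original term.
\item We show by a separate example that the new term cannot be lowered by a constant factor.
\end{itemize}

\section{Related work}

The closest analyses are those of \citet{yang} for NSGD and \citet{xia} for DP-PSAC. Both use a form of the generalized smoothness of \citet{zhang}, and both divide the iterations according to whether $\|\nabla f\|\ge\tau_0/(1-\tau_1)$. They observe that above this level $\langle\nabla f,g\rangle\ge0$ for every sample, so the weight can be replaced by a lower bound before averaging. We take this observation from them and dispense with the rest of their argument.

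Later results address other settings. \citet{huang} studied a rescaled DP-PSAC weight under ordinary smoothness, assuming that per-sample gradient norms decrease during training and letting $r$ shrink with the number of iterations. \citet{mukherjee} gave a short analysis of noisy clipped SGD under ordinary smoothness, with a threshold above the noise level. Like them and \citet{bu}, we bound the second moment of the update directly from its bounded sensitivity. \citet{lobanov} treated clipping and normalization of the batch gradient, without privacy noise. These results do not contain the theorem of Xia et al., and we know of no proof of it besides the original.

The idea of stopping is also not new. \citet{koloskova} determined the bias of clipped SGD, and their treatment of small thresholds distinguishes whether or not some iterate already has a gradient of the order of the noise. Summing an expected decrease up to a hitting time is the classical drift argument \citep{foster,he}. Our contribution is to show that this argument gives the whole DP-PSAC theorem, including its explicit non-vanishing term.

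\section{Preliminary}

\subsection{Notations and Definitions}

The objective is $f(x)=\frac1N\sum_{j=1}^Nf(x,\xi_j)$ on $\mathbb R^d$, with sample gradients $g(x,\xi)=\nabla_xf(x,\xi)$. As in \citet{xia}, $f$ has a minimizer $x^*$. The starting point $x_0$ is fixed, and $D_f=f(x_0)-f(x^*)$. DP-PSAC performs the update
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\frac{\eta}{B}\Big(\sum_{i=1}^Bw(g_{t,i})\,g_{t,i}+z_t\Big),\qquad z_t\sim\mathcal N(0,\sigma^2I_d).
\end{equation}
Here $g_{t,1},\dots,g_{t,B}$ are the gradients at $x_t$ of freshly drawn uniform samples, and $z_t$ is independent of these samples and of the past. The clipping constant is absorbed into $\eta$, as in the original analysis. We write $\E_t$ for expectation given $x_0,\dots,x_t$, so that $\E_tg_{t,i}=\nabla f(x_t)$.

\subsection{Assumptions}

We use the two assumptions of \citet{xia}.

\begin{assumption}[Generalized smoothness]\label{as:smooth}
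There are $L_0>0$ and $L_1\ge0$ with
$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}[Bounded sampling noise]\label{as:noise}
There are $\tau_0>0$ and $0\le\tau_1<1$ with
$\|g(x,\xi)-\nabla f(x)\|\le\tau_0+\tau_1\|\nabla f(x)\|$ almost surely, for all $x$.
\end{assumption}

Throughout, we abbreviate
\[
s_t=\|\nabla f(x_t)\|,\qquad m=\min_{0\le t<T}s_t,\qquad a=\frac{\tau_0}{1-\tau_1},\qquad v=\frac{d\sigma^2}{B^2}.
\]

\subsection{Review: The Convergence Theorem for DP-PSAC}

The result to be proved is the following.

\begin{theorem}[{\citealp[Theorem 2]{xia}}]\label{thm:old}
Suppose Assumptions \ref{as:smooth} and \ref{as:noise} hold, $\sigma>0$ and $r\in(0,1]$. Run \eqref{eq:update} for $T\ge A$ iterations with
\begin{equation}\label{eq:eta}
\eta=\sqrt{\frac{2}{KvT}},\qquad K=L_0+L_1(\tau_0+1).
\end{equation}
Then
\[
\E m\le\mathcal O\bigg(\sqrt[4]{\frac{d\sigma^2}{TB^2}}+\sqrt[4]{\frac{B^2}{Td\sigma^2}}\bigg)+F,
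\]
where
\[
F=\frac{8\tau_0^2(1+\tau_0)}{3\nu(1-\tau_1)^3\big(\tau_0+\frac{r(1-\tau_1)}{2\tau_0+r(1-\tau_1)}\big)(2\sqrt r-r)},\qquad
\nu=\min\bigg(a,\frac{2\tau_0^2+r\tau_0(1-\tau_1)}{4\tau_0^2+2r\tau_0(1-\tau_1)+r(1-\tau_1)^2}\bigg).
\]
\end{theorem}

The threshold $A$ is given in Lemma 6 of that paper, and we will not need its value. The $\mathcal O(\cdot)$ hides dependence on $L_0,L_1,\tau_0,\tau_1,r$ and $D_f$.

\section{Motivation}

\subsection{Small Gradients Need No Analysis}

The factor $1/(2\sqrt r-r)$ in $F$ is the maximum of $w$. It enters the original proof through the iterates with $s_t<a$, where the bias has to be estimated. But one such iterate already gives $m<a$, and we will see that $a<F$. The desired bound therefore holds on any run that contains such an iterate, whatever the algorithm does afterwards.

\subsection{Two Properties of the Weight Suffice}

Since $0<r/(\|g\|+r)\le1$, the weight \eqref{eq:w} satisfies
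\begin{equation}\label{eq:W}
w(g)\,\|g\|\le1\qquad\text{and}\qquad w(g)\ge\frac1{1+\|g\|}.
\end{equation}
The first inequality bounds the whole second-order error at once. The second gives descent when $s_t\ge a$. We use nothing else about $w$.

\section{Convergence Guarantee of DP-PSAC}

We first state the results and then the two lemmas behind them. Complete proofs are in Appendices A and B.

\begin{theorem}\label{thm:new}
Suppose Assumptions \ref{as:smooth} and \ref{as:noise} hold, $\sigma>0$ and $r\in(0,1]$. For every $T\ge1$, DP-PSAC with the learning rate \eqref{eq:eta} satisfies
\[
\E m\le\mathcal O\bigg(\sqrt[4]{\frac{d\sigma^2}{TB^2}}+\sqrt[4]{\frac{B^2}{Td\sigma^2}}\bigg)+\frac{\tau_0}{1-\tau_1},
\]
where the hidden constant depends only on $L_0,L_1,\tau_0$ and $D_f$. Moreover, $\tau_0/(1-\tau_1)\le\frac38F$. In particular, Theorem \ref{thm:old} holds.
\end{theorem}

For $(\epsilon,\delta)$-DP, \citet[Theorem 1]{xia} prescribe the noise multiplier $\sigma=c_2B\sqrt{T\log(1/\delta)}/(N\epsilon)$, following \citet{abadi}, where $c_2$ is a constant. We do not revisit the privacy accounting. Substituting this value recovers their privacy--utility corollary, without its lower bound on $N$.

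\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:new}, take this $\sigma$ and put $\gamma=\sqrt{d\log(1/\delta)}/(N\epsilon)$. If $T\ge c_3\gamma^{-2}$ for a constant $c_3>0$, then $\E m\le\mathcal O(\sqrt\gamma)+\tau_0/(1-\tau_1)$.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Analysis & Iterations & Non-vanishing term & Supporting lemmas\\
\midrule
\citet{xia} & $T\ge A$ & $F$, of order $r^{-1/2}$ as $r\to0$ & 6\\
This paper & $T\ge1$ & $a\le\frac38F$, independent of $r$ & 2\\
\bottomrule
\end{tabular}
\caption{The two analyses of DP-PSAC, under the same assumptions and learning rate.}
\end{table}

Both lemmas hold under Assumptions \ref{as:smooth} and \ref{as:noise} for any $\eta>0$ and $T\ge1$. Fix a stopping level $b\ge a$, and put
\[
\kappa=\frac{b}{1+2b},\qquad\rho=\eta(1+v),\qquad\Delta=\frac{2D_f}{\eta T}+(L_0+L_1s_0)\rho .
\]
The first lemma bounds the expected decrease above the level $b$.

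\begin{lemma}\label{lem:step}
If $s_t\ge b$, then
$f(x_t)-\E_tf(x_{t+1})\ge\eta\kappa s_t-\frac{\eta\rho}{2}(L_0+L_1s_t)$.
\end{lemma}

The total decrease cannot exceed $D_f$. Summing until the gradient norm first falls below $b$ gives the second lemma.

\begin{lemma}\label{lem:sum}
$\E m\le b+(2+1/b)\Delta$.
\end{lemma}

Theorem \ref{thm:new} follows by choosing $b=a+\sqrt\Delta$.

\begin{remark}
Choosing $b=a$ instead gives $\E m\le a+(2+1/a)\Delta$. The fourth roots in Theorem \ref{thm:new} then become square roots, and $\sqrt\gamma$ in Corollary \ref{cor} becomes $\gamma$. The hidden constant now depends on $1/a$ as well.
\end{remark}

\begin{remark}
The Auto-S/NSGD weight $1/(\|g\|+r)$ also satisfies \eqref{eq:W} for $0<r\le1$. Theorem \ref{thm:new} therefore holds for that method too, with neither symmetric noise nor $r>\tau_0$. The bound of \citet{yang} has the smaller non-vanishing term when $r$ is much larger than $\tau_0$.
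\end{remark}

\section{Conclusion}

The convergence theorem for DP-PSAC follows from one descent inequality and a stopped telescoping sum. The proof removes the condition on $T$ and lowers the non-vanishing term to $\tau_0/(1-\tau_1)$, whose coefficient is optimal (Appendix C). Like the original theorem, it concerns the best iterate only. It treats DP-PSAC and Auto-S/NSGD alike, so a finer criterion, such as the last iterate, may be better suited to comparing the two weights.

\begin{thebibliography}{99}

\bibitem[Abadi et al.(2016)]{abadi}
Abadi, M.; Chu, A.; Goodfellow, I.; McMahan, H. B.; Mironov, I.; Talwar, K.; and Zhang, L. 2016. Deep learning with differential privacy. In \emph{ACM CCS}, 308--318.

\bibitem[Bu et al.(2022)]{bu}
Bu, Z.; Wang, Y.-X.; Zha, S.; and Karypis, G. 2022. Automatic clipping: Differentially private deep learning made easier and stronger. arXiv:2206.07136.

\bibitem[Chen et al.(2020)]{chen}
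Chen, X.; Wu, Z. S.; and Hong, M. 2020. Understanding gradient clipping in private SGD: A geometric perspective. In \emph{NeurIPS}.

\bibitem[Dwork and Roth(2014)]{dwork}
Dwork, C.; and Roth, A. 2014. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4): 211--407.

\bibitem[Foster(1953)]{foster}
Foster, F. G. 1953. On the stochastic matrices associated with certain queuing processes. \emph{Annals of Mathematical Statistics}, 24(3): 355--360.

\bibitem[He and Yao(2001)]{he}
He, J.; and Yao, X. 2001. Drift analysis and average time complexity of evolutionary algorithms. \emph{Artificial Intelligence}, 127(1): 57--85.

\bibitem[Huang et al.(2024)]{huang}
Huang, T.; Huang, Q.; Shi, X.; Meng, J.; Zheng, G.; Yang, X.; and Yi, X. 2024. Enhancing DP-SGD through non-monotonous adaptive scaling gradient weight. arXiv:2411.03059.

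\bibitem[Koloskova et al.(2023)]{koloskova}
Koloskova, A.; Hendrikx, H.; and Stich, S. U. 2023. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In \emph{ICML}. arXiv:2305.01588.

\bibitem[Lobanov and Koloskova(2026)]{lobanov}
Lobanov, A.; and Koloskova, A. 2026. Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. arXiv:2605.14800.

\bibitem[Mukherjee and Liu(2026)]{mukherjee}
Mukherjee, A.; and Liu, J. 2026. Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise. arXiv:2609.12119.

\bibitem[Xia et al.(2022)]{xia}
Xia, T.; Shen, S.; Yao, S.; Fu, X.; Xu, K.; Xu, X.; and Fu, X. 2022. Differentially private learning with per-sample adaptive clipping. arXiv:2212.00328.

\bibitem[Yang et al.(2022)]{yang}
Yang, X.; Zhang, H.; Chen, W.; and Liu, T.-Y. 2022. Normalized/clipped SGD with perturbation for differentially private non-convex optimization. arXiv:2206.13033.

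\bibitem[Zhang et al.(2020)]{zhang}
Zhang, J.; He, T.; Sra, S.; and Jadbabaie, A. 2020. Why gradient clipping accelerates training: A theoretical justification for adaptivity. In \emph{ICLR}.

\end{thebibliography}

\appendix

\section{Prerequisite Lemmas}

Integrating Assumption \ref{as:smooth} along the segment from $x$ to $x+y$ gives
\begin{equation}\label{eq:smooth}
f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\tfrac12(L_0+L_1\|\nabla f(x)\|)\|y\|^2 .
\end{equation}
All expectations below are finite: $x_t$ has a finite second moment, $\nabla f$ grows at most linearly, and $f$ is bounded below and grows at most quadratically.

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $G=\nabla f(x_t)$, and let $g$ be any of the $g_{t,i}$. Since $s_t\ge a$, Assumption \ref{as:noise} gives $\|g-G\|\le\tau_0+\tau_1s_t\le s_t$. Hence $\langle G,g\rangle\ge0$ and $\|g\|\le2s_t$. By \eqref{eq:W}, $\E_tg=G$ and $s_t\ge b$,
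\[
\E_t\langle G,w(g)g\rangle\ge\frac{\E_t\langle G,g\rangle}{1+2s_t}=\frac{s_t^2}{1+2s_t}\ge\kappa s_t .
\]
The average of the weighted gradients has norm at most $1$ by \eqref{eq:W}, and $z_t$ is independent and centered. So the step $y=x_{t+1}-x_t$ satisfies
\[
\E_t\langle G,y\rangle\le-\eta\kappa s_t,\qquad\E_t\|y\|^2\le\eta^2(1+v)=\eta\rho .
\]
Substituting these into \eqref{eq:smooth} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Since $1/\kappa=2+1/b$, we must show that $\kappa(\E m-b)\le\Delta$. If $L_1\rho>\kappa$, this is immediate from $\kappa m\le\kappa s_0\le L_1\rho s_0\le\Delta$. So assume $L_1\rho\le\kappa$.

Let $I_t$ be the indicator that $s_0,\dots,s_t$ are all at least $b$. It is determined by $x_0,\dots,x_t$, so Lemma \ref{lem:step} gives
\[
\E\big[I_t\,(f(x_t)-f(x_{t+1}))\big]\ge\frac\eta2\big(\kappa\,\E[I_ts_t]-L_0\rho\big).
\]
For $t<T$ we have $I_ts_t\ge m-b$: if $I_t=1$ then $s_t\ge m$, and if $I_t=0$ then $m<b$. Also, $I_0,\dots,I_{T-1}$ consists of $\theta$ ones followed by zeros, for some random $\theta\in\{0,\dots,T\}$. Summing over $t<T$ therefore telescopes:
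\[
D_f\ge\E\big[f(x_0)-f(x_\theta)\big]\ge\frac{\eta T}{2}\big(\kappa(\E m-b)-L_0\rho\big).
\]
Thus $\kappa(\E m-b)\le2D_f/(\eta T)+L_0\rho\le\Delta$.
\end{proof}

\section{Detailed Proofs for Results in the Main Paper}

\subsection{The proof of Theorem \ref{thm:new}}

\begin{proof}
If $\Delta\le1$, Lemma \ref{lem:sum} with $b=a+\sqrt\Delta$ gives $\E m\le a+2\sqrt\Delta+2\Delta\le a+4\sqrt\Delta$. If $\Delta>1$, then $m\le s_0\le s_0\sqrt\Delta$. In both cases,
\[
\E m\le a+\max(4,s_0)\sqrt\Delta .
\]
For the learning rate \eqref{eq:eta},
\[
\Delta=D_f\sqrt{2K}\sqrt{\frac vT}+(L_0+L_1s_0)\sqrt{\frac2K}\bigg(\sqrt{\frac vT}+\frac1{\sqrt{vT}}\bigg).
\]
Hence $\E m\le a+\mathcal O\big((v/T)^{1/4}+(vT)^{-1/4}\big)$, which is the stated bound. The dependence of the constant on $s_0$ can be removed: \eqref{eq:smooth} at $x_0$ with $y=-\nabla f(x_0)/(L_0+L_1s_0)$ gives $s_0^2\le2D_f(L_0+L_1s_0)$, so $s_0\le2L_1D_f+\sqrt{2L_0D_f}$.

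Finally, in the denominator of $F$ we have
\[
\nu\le a,\qquad(1-\tau_1)^3\le(1-\tau_1)^2,\qquad\tau_0+\frac{r(1-\tau_1)}{2\tau_0+r(1-\tau_1)}\le1+\tau_0,\qquad2\sqrt r-r\le1 .
\]
All these factors are positive, so $F\ge\dfrac{8\tau_0^2}{3a(1-\tau_1)^2}=\dfrac83a$.
\end{proof}

\subsection{The proof of Corollary \ref{cor}}

\begin{proof}
Here $v=c_2^2\gamma^2T$. Thus $\sqrt{v/T}=c_2\gamma$ and $1/\sqrt{vT}=1/(c_2\gamma T)\le\gamma/(c_2c_3)$. Apply Theorem \ref{thm:new}.
\end{proof}

\section{A Simple Example on the Non-Vanishing Term}

This appendix is not used above. Fix $r\in(0,1]$, $\tau_1\in[0,1)$ and $\lambda\in(0,1)$. We construct a problem with $d=1$, $L_0=1$, $L_1=0$ and $\sigma=B$ for which the learning rate \eqref{eq:eta} gives $\E m\ge\lambda a$ for every $T$. Here $v=1$, so the vanishing terms tend to zero as $T\to\infty$. It follows that $a$ cannot be replaced in Theorem \ref{thm:new} by any smaller constant multiple of $a$. The construction uses skewed two-point noise, as do the examples of \citet{chen} and \citet{koloskova}.

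Choose $\mu\in(\lambda,1)$. Since $1-\tau_1+\tau_1\mu>\mu$, there is a positive integer $n$ with
\[
\beta:=\frac n{n+1}(1-\tau_1+\tau_1\mu)-\mu>0 .
\]
For $a>0$, put $\tau_0=(1-\tau_1)a$ and $f'(x)=\min(x,\mu a)$. The dataset has $n+1$ points with $\xi=-n/(n+1)$ and $n$ points with $\xi=1$, and the sample gradients are
\[
g(x,\xi)=f'(x)+\xi\,(\tau_0+\tau_1|f'(x)|).
\]
These average to $f'(x)$, both assumptions hold, and $x^*=0$.

For $x\ge\mu a$, the law of $g$ does not depend on $x$. It equals $-\beta a$ with probability $(n+1)/(2n+1)$ and is at least $\mu a$ otherwise. Hence $\E[w(g)g]\to-1/(2n+1)$ as $a\to\infty$. Fix $a$ so large that this mean is negative.

Start at $x_0=\mu a+R$ with $R>0$. Until the iterates first fall below $\mu a$, they coincide with a random walk whose steps are i.i.d.\ with positive mean and variance at most $\eta^2(1+v)=4/T$. Kolmogorov's inequality states that sums $S_t$ of independent centered variables satisfy $\Pr[\max_{t\le T}|S_t|\ge R]\le\operatorname{Var}(S_T)/R^2$. So the walk falls below $\mu a$ within $T$ steps with probability at most $4/R^2$. Otherwise $m=\mu a$. Therefore $\E m\ge\mu a(1-4/R^2)$, which is at least $\lambda a$ for a sufficiently large $R$ independent of $T$.

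\end{document}
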